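# THE STABILIZATION OF SKEW-SYMMETRIC CHEBYSHEV AND RICHARDSON ITERATIONS BY INACCURATE CONJUGATE GRADIENT SOLVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A=M-N$, with $M$ symmetric positive definite and $N$ skew-symmetric, and let $\sigma$ be the spectral radius of $M^{-1}N$. A Chebyshev iteration based on this splitting has been observed to diverge with accurate inner solves and to converge with crude ones. We ask how crude is crude enough. Suppose that each inner system is solved by conjugate gradients, started from zero, leaving a relative energy error of *at least* $\sigma/\sqrt{1+\sigma^2}$. We prove that the Chebyshev and second-order Richardson methods then converge, however badly $\sigma$ is estimated. If the inner step counts may be chosen freely, this constant is best possible for every positive estimate of $\sigma$ with which the exact method fails to converge. It is also best possible for the correct estimate when $\sigma>\sqrt5/2$. The convergence result is false for general Galerkin inner solvers. Finally, given a bound for $\|M^{-1/2}N\|$, we obtain a computable truncation rule which guarantees convergence.

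## 1. INTRODUCTION

An inner iteration is normally regarded as a source of error for the outer iteration, and one asks how small that error must be. Golub and Overton (1988) answered this question for the Chebyshev and second-order Richardson methods. They also reported an experiment that their analysis does not explain (Section 7, Table III and the third remark after it). They used the symmetric/skew-symmetric splitting, with $\sigma\approx2.1$ underestimated as $1$, and solved the inner systems by preconditioned conjugate gradients (CG). The outer iteration diverged for the inner tolerances $0.01$, $0.1$ and $0.5$. For the tolerance $0.9$ it converged, with less inner work than any other run in the table. The effect vanished when random errors replaced the CG errors.

This suggests the opposite of the usual question. Is there a *lower* bound on the inner error which guarantees convergence, and if so, what is the least such bound?

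The theory known to us starts from a convergent exact method. Nichols (1973) and Giladi, Golub and Keller (1998) treat stationary and Chebyshev outer iterations with sufficiently accurate inner solves. Golub and Ye (1999) and Notay (2000) treat an outer CG iteration, and Güttel and Nyman (2026) treat flexible GMRES. Lanzkron, Rose and Szyld (1991) and Frommer and Szyld (1992) allow any number of linear inner steps, under sign conditions that make the exact method converge. Inexact Krylov methods for the present splitting are studied by Diab, Frommer and Kahl (2023) and Higgins, Reed and Szyld (2026). We know of no earlier theorem in which a lower bound on the inner error implies convergence.

Section 2 proves an inequality for one CG solve. Section 3 deduces that the lower bound $\sigma/\sqrt{1+\sigma^2}$ on the relative energy error is sufficient. Sections 4 and 5 show that it cannot be reduced, under a condition on the parameters which holds whenever the exact method fails to converge. The examples have prescribed inner step counts and very ill-conditioned $M$. Section 6 gives the truncation rule.

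Some of the tools have earlier sources. Hestenes and Stiefel (1952) showed that CG reduces the Euclidean error of a symmetric system. The quantity $t$ in Section 2 is the modulus of the derivative of the CG residual polynomial at zero. It was used by Nemirovskii (1986) and Hanke (1995) in regularization theory; see also the comparison of CG with gradient flow by Hucker, Reiß and Stark (2025). Stopping part way through a CG step is familiar from Steihaug (1983). That partial updates can destabilize a convergent iteration is known from Chazan and Miranker (1969).

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_M^2=x^TMx$.

## 2. THE INEXACT SKEW-SYMMETRIC ITERATION

Consider the real system $Ax=b$, where $A=M-N$, $M$ is symmetric positive definite and $N^T=-N$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $M$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$. The spectral radius of $M^{-1}N$ is $\sigma=\|M^{-1/2}NM^{-1/2}\|$. If $r=Ae$, skew-symmetry gives

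$$r^Te=\|e\|_M^2,\qquad \|e\|_M^2\le\|M^{-1}r\|_M^2\le(1+\sigma^2)\|e\|_M^2. \tag{2.1}$$

Both outer methods have the form

$$x_{k+1}=\omega_{k+1}(x_k+z_k)+(1-\omega_{k+1})x_{k-1},\qquad x_{-1}=x_0,\quad\omega_1=1, \tag{2.2}$$

where $z_k$ approximates the solution of $Mz=r_k$, and $r_k=b-Ax_k$. We write $e_k=x-x_k$, and stop if $r_k=0$.

The weights depend on a nonzero imaginary parameter $\mu$, with $1/|\mu|$ serving as the estimate of $\sigma$. Put

$$\gamma=(1+|\mu|^{-2})^{-1/2}\in(0,1),\qquad \omega=\frac{2\gamma}{1+\gamma}. \tag{2.3}$$

The Richardson method uses $\omega_k=\omega$ for $k\ge2$. The Chebyshev method uses

$$\omega_2=\underline\omega:=(1+\tfrac12|\mu|^{-2})^{-1},\qquad \omega_{k+1}=(1+\tfrac14|\mu|^{-2}\omega_k)^{-1}\quad(k\ge2).$$

In both cases $\underline\omega\le\omega_k\le1$ and $\omega_k\to\omega$. It is classical that, with exact inner solves, either method converges for all $x_0$ if and only if $\sigma<1/\gamma$.

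We take $z_k$ to be the result of $j_k\ge1$ CG steps from the zero vector. Its relative energy error is

$$\epsilon_k=\frac{\|z_k-M^{-1}r_k\|_M}{\|M^{-1}r_k\|_M}.$$

Since $z_k$ is an $M$-orthogonal projection of $M^{-1}r_k$,

$$r_k^Tz_k=\|z_k\|_M^2=(1-\epsilon_k^2)\|M^{-1}r_k\|_M^2. \tag{2.4}$$

The accuracy requirement of Golub and Overton is

$$\|r_k-Mz_k\|\le\delta\|r_k\|. \tag{2.5}$$

Now consider a single solve, with right-hand side $r$. The CG residuals $q_0=r,q_1,\ldots$ are orthogonal, and the directions

$$p_i=\|q_i\|^2\sum_{l=0}^{i}\frac{q_l}{\|q_l\|^2} \tag{2.6}$$

are $M$-orthogonal. Define

$$S=\sum_{i=0}^{j-1}w_i\frac{p_ip_i^T}{\|p_i\|_M^2},\qquad z=Sr,\qquad t=\operatorname{trace}S, \tag{2.7}$$

where $w_i=1$ for $i<j-1$ and $0<w_{j-1}\le1$. If $w_{j-1}=1$, then $z$ is the $j$th CG iterate. A shortened last step, $w_{j-1}<1$, is used only in Section 6.

**LEMMA 1** *Let $r=Ae\ne0$, and let $\theta$ be the least nonzero eigenvalue of $S$. Then*

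$$\|e\|^2-\|e-z\|^2\ge t\,(\|e\|_M^2-r^Tz)+\theta\|e\|_M^2. \tag{2.8}$$

*If $w_{j-1}=1$, then $\theta\ge1/\lambda_{\max}$.*

*Proof* By (2.6), $p_i^Tr=\|q_i\|^2$, and $p_ip_i^Tr$ is a combination of $q_0,\ldots,q_i$ with positive coefficients whose sum is $\|p_i\|^2$. Thus $z/t$ is a convex combination of $q_0,\ldots,q_{j-1}$. Consequently

$$z=t(r-Mv),$$

where $v$ is the same combination of the corresponding CG iterates.

The vector $v$ lies in the span of $p_0,\ldots,p_{j-2}$, so $SMv=v$. Put $C=S/t$. Applying $S$ to the last display gives $v=S(I-C)r$. Using $v^TMS=v^T$, we obtain

$$v^TMz=r^TS(I-C)r,\qquad \|v\|_M^2=r^TS(I-C)^2r.$$

The matrix $C$ is positive semidefinite with trace one, so its nonzero eigenvalues lie in $[\theta/t,1]$. Hence $v^TMz\ge0$ and $\|v\|_M^2\le(1-\theta/t)\,v^TMz$. It follows that

$$2v^TMe\le v^TMz+(1-\theta/t)\|e\|_M^2.$$

Substituting this into

$$\|e\|^2-\|e-z\|^2=t(r-Mv)^T(2e-z)=t\left(2\|e\|_M^2-r^Tz-2v^TMe+v^TMz\right)$$

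proves (2.8). If $w_{j-1}=1$, then $S$ acts on the Krylov space as the inverse of the compression of $M$ to that space. This gives the bound on $\theta$. □

## 3. CONVERGENCE WITH INACCURATE INNER SOLVES

Put

$$\epsilon_*=\frac{\sigma}{\sqrt{1+\sigma^2}}.$$

If $\epsilon_k\ge\epsilon_*$, then (2.1) and (2.4) show that $r_k^Tz_k\le\|e_k\|_M^2$. Lemma 1 therefore gives

$$\|e_k-z_k\|^2\le(1-1/\kappa)\|e_k\|^2.$$

By (2.2), $e_{k+1}$ is a convex combination of $e_k-z_k$ and $e_{k-1}$, with weight at least $\underline\omega$ on the former. Hence

$$\|e_{k+1}\|^2\le(1-\underline\omega/\kappa)\max\{\|e_k\|^2,\|e_{k-1}\|^2\}. \tag{3.1}$$

This proves our first result.

**THEOREM 1** *Let the inner systems be solved by CG from zero, with $\epsilon_k\ge\epsilon_*$ for all sufficiently large $k$. Then the skew-symmetric Chebyshev and Richardson methods converge, for every $\sigma$ and every $\mu$. If $\epsilon_k\ge\epsilon_*$ for all $k$, then*

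$$\|e_k\|^2\le(1-\underline\omega/\kappa)^{k/2}\|e_0\|^2.\qquad\square$$

A symmetric positive definite inner preconditioner $M_1$ is covered by applying the theorem to $M_1^{-1/2}AM_1^{-1/2}$. This changes neither $\sigma$ nor $\epsilon_k$.

The following two examples reproduce the two parts of the observation of Golub and Overton.

*Example 1.* Let $\sigma>1/\gamma$, so that the exact method diverges. Take $\epsilon_*\le\epsilon<1$ and

$$M=\begin{bmatrix}1&\epsilon\\ \epsilon&1\end{bmatrix},\qquad N=\sigma\sqrt{1-\epsilon^2}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad r_0=\begin{bmatrix}1\\0\end{bmatrix}.$$

If $r$ lies on a coordinate axis, one CG step gives $z=r$. Its relative residual and relative energy error both equal $\epsilon$, and $r-Az$ lies on the other axis. Suppose that CG is stopped as soon as (2.5) holds, with $\epsilon\le\delta<1$. Then the outer residuals alternate between the axes, $\epsilon_k=\epsilon$ for all $k$, and the iteration converges.

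*Example 2.* The Galerkin property (2.4) is not sufficient. Identify $\mathbb R^2$ with $\mathbb C$, and take $M=1$ and $N=i\sigma$, with $\sigma>0$. For small $h>0$, let

$$z_k=\frac{-ih}{1-ih}\,r_k.$$

Then (2.4) holds with $\epsilon_k=(1+h^2)^{-1/2}$, which is arbitrarily close to one. However,

$$r_k-Az_k=\frac{1+\sigma h}{1-ih}\,r_k.$$

The Richardson recurrence has the characteristic root $1+\gamma(\sigma+i)h+O(h^2)$, and it diverges.

Theorem 1 does not predict individual entries in the table of Golub and Overton, since (2.5) gives no lower bound on $\epsilon_k$. It shows that a divergent run must contain infinitely many solves with $\epsilon_k<\epsilon_*$. For their problem, $\epsilon_*\approx0.90$.

## 4. A MODEL ITERATION

In this section and the next we show that $\epsilon_*$ cannot be lowered, provided that

$$\gamma(2-\gamma)(1+\sigma^2)>2. \tag{4.1}$$

This holds whenever $\sigma\ge1/\gamma$, since the left side is then at least $(2-\gamma)(\gamma+1/\gamma)$. For the correct estimate $1/|\mu|=\sigma$, it reduces to $\sigma>\sqrt5/2$.

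When the eigenvalues of $M$ are widely separated, $j$ steps of CG essentially solve for the first $j$ eigencomponents and ignore the others. We therefore begin with the linear maps

$$T_j=I-\gamma P_j(I-B),\qquad j=1,\ldots,n,$$

where $B$ is skew-symmetric and $P_j$ projects onto the first $j$ coordinates. We call an application of $T_j$ *move $j$*. Our aim is a growing sequence of vectors $e$ for which $Be$ is always small compared with $e$.

By (4.1), we may fix $s\in(0,\sigma)$ such that

$$\frac{2}{\gamma(2-\gamma)}<1+s^2<\frac2\gamma. \tag{4.2}$$

Let

$$G=\begin{bmatrix}0&s\\-s&0\end{bmatrix},\qquad f=\begin{bmatrix}0\\1\end{bmatrix}.$$

The right inequality in (4.2) says that $\|(1-\gamma)I+\gamma G\|<1$.

**LEMMA 2** *Let $n=2$ and $B=G$. There is a constant $c>0$ with the following property. For every $d\ne0$ and $R>0$, some sequence of moves takes $d$ to a vector $d'$ with $f^Td'\ge cR$, and the norm never exceeds $\max\{\|d\|,R\}$ along the way.*

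*Proof* As $m\to\infty$, $T_1^m$ tends to $\begin{bmatrix}0&s\\0&1\end{bmatrix}$. Hence $T_1^mT_2^2$ tends to a matrix of rank one, with eigenvector $(s,1)^T$ and eigenvalue

$$1-\gamma(2-\gamma)(1+s^2)<-1.$$

Fix a large $m$. Under the powers of $T_1^mT_2^2$, the second component of a vector is unbounded above, unless the vector lies on one exceptional line. Since $T_2$ has no real eigenvector, it takes any nonzero vector off that line.

Thus every unit vector can be taken to a vector whose second component exceeds 2. By compactness, finitely many sequences of moves suffice. Let $\Gamma>1$ bound the norms of all their partial products.

First apply $T_2$ until the norm is below $R/\Gamma$. Then apply these sequences, each of which at least doubles the norm, until it is at least $R/\Gamma$. In this second phase the norm never exceeds $R$. The last sequence starts with norm at least $R/\Gamma^2$, so we may take $c=2/\Gamma^2$. □

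We call an eigenvalue *dominant* if it is simple and its modulus exceeds both 1 and the moduli of all other eigenvalues.

**LEMMA 3** *Let $\eta>0$. There are an order $n$, a real skew-symmetric $B$ with $\|B\|<\sigma$, and a product $W$ of moves, including move $n$, which has a dominant eigenvalue. Starting from the corresponding eigenvector, every move in $W$ is applied to a vector satisfying $\|Be\|<\eta\|e\|$.*

*Proof* We use many copies of the system in Lemma 2. Each is excited in turn, transfers a small amount to a storage coordinate, and is then damped again.

Let $h>0$ be small. All implied constants below depend only on $\gamma$ and $s$. For $l=L,L-1,\ldots,1$ define

$$R_l=\Big(1+\sum_{i>l}\alpha_i^2\Big)^{1/2},\qquad \alpha_l=\tfrac12\gamma ch^3R_l.$$

Choose $L$ so that $\|\alpha\|\ge h^{-2}$, and put $g=\alpha/\|\alpha\|$. Then $0<g_l\le h^2\alpha_l$.

Let $n=3L+1$ and write $e=(u_1,a_1,\ldots,u_L,a_L,y)$, where $u_l\in\mathbb R^2$ and $a_l,y\in\mathbb R$. Define the $u_l$, $a_l$ and $y$ components of $Be$ to be, respectively,

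$$Gu_l-h^2a_lf,\qquad h^2f^Tu_l-hg_ly,\qquad hg^Ta.$$

Then $B$ is skew-symmetric, $\|B\|\le s+2h<\sigma$, and $\|Be\|\le s\|u\|+2h\|e\|$. It therefore suffices to maintain

$$\|u\|=O(h)\|e\|. \tag{4.3}$$

For fixed $y\ne0$, each block $(u_l,a_l)$ has a unique equilibrium, at which its components of $(I-B)e$ vanish. This equilibrium is nonzero, is proportional to $y$, and has norm at most $hg_l|y|$. A move $j$ with $3l\le j<n$ multiplies the deviation from equilibrium by

$$(1-\gamma)I+\gamma\begin{bmatrix}G&-h^2f\\h^2f^T&0\end{bmatrix}.$$

For small $h$, this matrix is invertible and has norm less than one.

*First phase.* Start from the vector $e^0$ with $y=y_0$ and all blocks in equilibrium. Move $n$ leaves the blocks unchanged and multiplies $y$ by $1-\gamma+O(h^2)$. Choose $y_0$ so that the new value is $y=1$. Then $1<y_0=O(1)$. Block $l$ is now out of equilibrium and has norm $O(hg_l)$. Both properties persist under moves $j$ with $3l\le j<n$.

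*Second phase.* Treat the blocks in the order $l=L,\ldots,1$. At stage $l$ we use only moves $3l-2$, $3l-1$ and $3l$. These do not change $y$ or the blocks already treated. Put

$$d=u_l+h^2a_l(I-G)^{-1}f.$$

Moves $3l-2$ and $3l-1$ act on $d$ exactly as the two moves of Lemma 2. If $d=0$, first apply move $3l$. Since the block is out of equilibrium, this changes $a_l$ but not $u_l$, and so makes $d\ne0$.

Apply Lemma 2 with $R=hR_l$, reaching $d'$, and then apply move $3l$. The new value of $a_l$ is $\gamma h^2f^Td'+O(hg_l)$. For small $h$ it satisfies

$$\alpha_l\le a_l=O(\alpha_l).$$

Finish the stage by repeating move $3l-1$, which drives $d$ to zero, until $\|u_l\|\le2h^2a_l$.

Throughout stage $l$ we have $\|e\|\ge R_l\ge1$ and $\|u_l\|=O(hR_l)$. The $u_i$ with $i<l$ have total norm $O(h)$, and those with $i>l$ have total norm at most $2h^2\|e\|$. Thus (4.3) holds.

*Third phase.* Apply move $n$. Afterwards,

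$$y\ge\gamma h\|\alpha\|\ge\gamma/h,\qquad \|a\|=O(y/h),\qquad \|u\|=O(hy). \tag{4.4}$$

Let $U$ be the product of all the moves so far. Now repeat move $n-1$. The deviations from equilibrium decrease, so $\|a\|=O(y/h)$ persists. Each $u_l$ is replaced by

$$((1-\gamma)I+\gamma G)u_l-\gamma h^2a_lf.$$

The matrix here is a strict contraction independent of $h$, so $\|u\|=O(hy)$ also persists. Thus (4.3) holds for any number of repetitions.

As $m\to\infty$, $T_{n-1}^mU$ tends to a matrix of rank one, with eigenvector $e^0$ and eigenvalue $y/y_0>1$. For large $m$, therefore, $W=T_{n-1}^mU$ has a dominant eigenvalue with an eigenvector close to $e^0$. By continuity, this eigenvector satisfies (4.3) during the moves of $U$ and (4.4) after them, with slightly different constants. The preceding paragraph then covers the remaining moves. □

## 5. THE SHARPNESS OF THE THRESHOLD

We now turn the model into an instance of (2.2). We use complex coordinates, identifying $\mathbb C^{2n}$ with $\mathbb R^{4n}$, so that skew-Hermitian matrices become real skew-symmetric ones.

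**LEMMA 4** *On $\mathbb C^{2n}$ let $M=\operatorname{diag}(\Lambda^n,\ldots,\Lambda,1,\ldots,1)$. Let $z$ be the $j$th CG iterate for $r=M^{1/2}\rho$, where $1\le j\le n$. As $\Lambda\to\infty$,*

$$M^{1/2}z\to P_j\rho,\qquad \|r-Mz\|/\|r\|\to0,$$

*uniformly on compact sets of vectors $\rho$ whose first $n$ components are all nonzero.*

*Proof* The vector $M^{1/2}z$ is the orthogonal projection of $\rho$ onto the real space of vectors $\phi(M)\rho$, where $\phi$ is a real polynomial of degree at most $j$ with $\phi(0)=0$.

Let $m_l$ be the diagonal entries of $M$. Take the basis $\phi_1,\ldots,\phi_j$ in which $\phi_i(m_i)=1$ and $\phi_i(m_l)=0$ for the other $l\le j$. For $\Lambda\ge2$ and $0<m\le m_j/\Lambda$,

$$|\phi_i(m)|=\frac m{m_i}\prod_{l\le j,\ l\ne i}\frac{m_l-m}{|m_l-m_i|}\le\frac{2^j}{\Lambda}.$$

Thus $\phi_i(M)\rho$ tends to $\rho_i$ times the $i$th coordinate vector. These limits are nonzero and orthogonal, which proves the first assertion. For the second, divide $r$ and $r-Mz$ by $\sqrt{m_1}$. Their norms then tend to $|\rho_1|$ and $0$. □

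We shall also use an elementary property of the power method. Let $V$ have a dominant eigenvalue $\zeta$. Write $X=X'+X''$, with $X'$ in its eigenspace and $X''$ in the complementary invariant subspace. Use a norm in which $V$ has norm less than $|\zeta|$ on the latter, and define the cone $\mathcal C_K$ by $\|X''\|\le K\|X'\|$. The triangle inequality shows that for each $K>0$ there is a $\tau>0$ such that

$$X\in\mathcal C_K,\quad\|X_+-VX\|\le\tau\|X\|\quad\Longrightarrow\quad X_+\in\mathcal C_K,\quad\|X_+'\|\ge\tfrac12(1+|\zeta|)\|X'\|. \tag{5.1}$$

It also shows that $\|X''\|/\|X'\|\to0$ along any nonzero sequence which stays in such a cone and whose relative perturbations tend to zero.

Fix $0\le\epsilon<\epsilon_*$. Choose $\eta>0$ so small that

$$\frac{1+\eta^2}{1+\sigma^2}\le1-\epsilon^2,\qquad \omega^2(1+\eta^2)<1. \tag{5.2}$$

Take $B$ and $W$ from Lemma 3, and let $e^*$ be the dominant eigenvector. Consider the recurrence

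$$e_{k+1}=\omega_{k+1}(e_k-P_{j_k}\rho_k)+(1-\omega_{k+1})e_{k-1},\qquad \rho_k=(I-B)e_k. \tag{5.3}$$

Call a step *short* if $\|P_{j_k}\rho_k\|^2<(1+\eta^2)\|e_k\|^2$. Since $B$ is skew-symmetric, every step with $\|Be_k\|<\eta\|e_k\|$ is short.

**Step 1: passing to the second-order recurrence.** For now let all weights equal $\omega$. Add a new first coordinate, with zero row and column in $B$ and zero entry in $e^*$. Increase $n$ and the indices of all moves by one. Call a step with $j_k=1$ *idle*.

Under repeated idle steps the first coordinate tends to zero. The other coordinates tend to those of

$$\frac{e_k+(1-\omega)e_{k-1}}{2-\omega}.$$

Note that $\omega/(2-\omega)=\gamma$. So if $e$ has first coordinate zero, a step with index $j$ followed by infinitely many idle steps takes the pair $(e,e)$ to $(T_je,T_je)$.

Form a period by following each move of $W$ with $m$ idle steps. Let $V$ be the resulting linear map on pairs $(e_k,e_{k-1})$. As $m\to\infty$, it tends to a map whose range consists of pairs $(e,e)$ with first coordinate zero, and which acts on those pairs as $W$. For large $m$, therefore, $V$ has a dominant eigenvalue. Its eigenvector is close to $(e^*,e^*)$, and $(e^*,e^*)$ has a nonzero component along it.

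Every step of the orbit of this eigenvector is short, if $m$ is large. For steps that are not idle, this follows from Lemma 3 by continuity. At an idle step $P_1\rho_k=0$, because the first coordinate is uncoupled and decays, and so vanishes on this orbit. Also $e_k\ne0$ there. Indeed, $e_k$ lies close to a segment joining some $e$ to $e-\omega P_j(I-B)e$, where $\|Be\|<\eta\|e\|$, and this segment avoids zero by (5.2). Fix such an $m$.

**Step 2: the true weights and starting values.** Start from $e_{-1}=e_0=e^*$, using the weights of the chosen method. Take $k_0$ idle steps, which change nothing, and then repeat the period indefinitely. This defines the sequence $j_k$.

Choose a cone for $V$ containing $(e^*,e^*)$ in its interior. Since $\omega_k\to\omega$, we can fix $k_0$ so large that (5.1) applies to every period, with $\tau/2$ in place of $\tau$. The orbit, sampled once per period, then stays in this cone even after a sufficiently small change in $B$ and $e_0$. The cone lies within a cone for the perturbed period map. Hence the sampled orbit converges in direction to the dominant eigenvector of that map, whose own orbit still consists of short steps.

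**Step 3: removing zero components.** We choose this small change, with $B$ now complex skew-Hermitian and still $\|B\|<\sigma$, so that:

(a) no component of any $\rho_k$ in Step 2 vanishes;

(b) with constant weights $\omega$, no component of any $\rho_k$ vanishes along the orbit of an eigenvector of the period map.

To see that this is possible, put $F=I-B$ and write (5.3) as

$$\rho_{k+1}=\omega_{k+1}(I-FP_{j_k})\rho_k+(1-\omega_{k+1})\rho_{k-1}.$$

Condition (a) requires countably many polynomials in $F$ and $\rho_0$ to be nonzero. None vanishes identically, as the choice $F=0$ shows.

For (b), let $\widetilde V$ be the map on residual pairs for any cyclic shift of the period. Let the row vector $\ell$ select a component of the current residual. No eigenvector of $\widetilde V$ is annihilated by $\ell$ if and only if the rows $\ell,\ell\widetilde V,\ldots,\ell\widetilde V^{2n-1}$ are independent (Hautus (1969)). Their determinant is a polynomial in $F$, and we check that it is not identically zero.

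Let $p$ be the length of the period and $D$ the sum of its projectors $P_{j_k}$. The matrix $D$ is invertible because the index $n$ occurs. Take $F=hZD^{-1}$, where $Z$ is the cyclic permutation matrix. At $h=0$, $\widetilde V$ has two distinct semisimple eigenvalues $\beta^p$, for $\beta=1$ and $\beta=\omega-1$. The corresponding eigenspaces consist of the pairs $(\beta x,x)$. The derivative of $\widetilde V$ with respect to $h$, reduced to either eigenspace by the spectral projector, is

$$-\frac{\omega\beta^{p+1}}{\beta^2+1-\omega}\,Z.$$

The matrix $Z$ has simple eigenvalues, and its eigenvectors have no zero entries. By first-order perturbation theory, for small $h\ne0$ every eigenvector of $\widetilde V$ is close in direction to a pair $(\beta x,x)$ with $x$ an eigenvector of $Z$. The determinant is therefore nonzero for such $h$.

Finally, a nonzero complex polynomial in $(F,\rho_0)$ vanishes only on a null subset of $\{I-B:B^*=-B\}\times\mathbb C^n$. This is because every complex matrix has the form $B_1+iB_2$ with $B_1,B_2$ skew-Hermitian. Hence almost every small change gives both (a) and (b).

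**Step 4: constructing the linear system.** Following the unitary dilation of Halmos (1950), put

$$E=(\sigma^2I+B^2)^{1/2},\qquad \widehat B=\begin{bmatrix}B&-E\\E&-B\end{bmatrix}.$$

Then $\widehat B^*=-\widehat B$ and $\widehat B^2=-\sigma^2I$. Replace $B$ by $\widehat B$ in (5.3), and extend $e_0$ by zeros. Since $j_k\le n$, the new coordinates remain zero and the orbit is unchanged. The period map acquires only the eigenvalues $1$ and $(\omega-1)^p$, so it keeps its dominant eigenvalue.

Take $M$ from Lemma 4, $N=M^{1/2}\widehat BM^{1/2}$ and $b=0$. The spectral radius of $M^{-1}N$ is $\sigma$, and

$$\|M^{-1}Ae\|_M^2=(1+\sigma^2)\|e\|_M^2\quad\text{for every }e. \tag{5.4}$$

Run (2.2) with $j_k$ inner CG steps. The scaled errors $M^{1/2}e_k$ obey (5.3), except that $M^{1/2}z_k$ replaces $P_{j_k}\rho_k$. Choose $x_0$ so that the initial scaled error is the starting vector of the model.

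By (b), there is a narrow cone about the dominant eigenvector such that, for one period from any nonzero point in it, all model steps are short and the first $n$ residual components are nonzero. By Step 2, the model orbit enters the interior of this cone. We may take the entry time so late that all subsequent weights are as close to $\omega$ as we wish.

Now let $\Lambda$ be large. By (a) and Lemma 4, the actual iteration follows the model up to that time and enters the cone. By homogeneity and the uniformity in Lemma 4, every subsequent period satisfies (5.1). The errors therefore grow geometrically. The same uniformity gives (2.5) at every step, for any prescribed $\delta>0$. After entry into the cone it also gives

$$\|z_k\|_M^2<(1+\eta^2)\|e_k\|_M^2.$$

By (2.4), (5.4) and (5.2), this implies $\epsilon_k\ge\epsilon$. Combining the construction with Theorem 1, we have proved the following.

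**THEOREM 2** *Fix either the Chebyshev or the Richardson method, and let $\sigma$ and $\mu$ satisfy (4.1). For every $0\le\epsilon<\epsilon_*$ and $\delta>0$, there are a real system for which $M^{-1}N$ has spectral radius $\sigma$, a starting vector, and an eventually periodic sequence of CG step counts $j_k\ge1$, such that:*

*(i) every inner solve satisfies (2.5);*

*(ii) $\epsilon_k\ge\epsilon$ for all sufficiently large $k$;*

*(iii) $\max\{\|e_k\|,\|e_{k-1}\|\}$ grows geometrically.*

*Consequently, under (4.1), condition (ii) guarantees convergence for all systems with this $\sigma$, all starting vectors and all step counts if and only if*

$$\epsilon\ge\frac{\sigma}{\sqrt{1+\sigma^2}}.\qquad\square$$

The system depends on $\epsilon$ and $\delta$. The inner iterations satisfy (2.5), but need not stop at the first step at which it holds.

## 6. ON ENFORCING EARLY TERMINATION

The error $\epsilon_k$ is not directly available during the computation, and even one full CG step may be too accurate, as it is when $M=I$ and $\sigma>0$. The quantity $t$ in (2.7), however, can be accumulated from the CG directions. It can also be controlled by shortening the last step.

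Let $\nu>0$ be an upper bound for $\|M^{-1/2}N\|$. Stop each inner iteration when $t$ reaches $1/(8\nu^2)$, or earlier if the inner system has been solved exactly. From (2.7),

$$\|z\|_M^2\le r^Tz,\qquad \|z\|^2\le t\,r^Tz.$$

Since $Me=r+Ne$ and $|z^TNe|\le\nu\|z\|\,\|e\|_M$, it follows that

$$\|e\|_M^2-\|e-z\|_M^2\ \ge\ r^Tz-2\nu\sqrt{t\,r^Tz}\,\|e\|_M\ \ge\ \tfrac12r^Tz-2\nu^2t\|e\|_M^2.$$

Put $\Phi(e)=\|e\|_M^2+3\nu^2\|e\|^2$. Adding $3\nu^2$ times (2.8) gives

$$\Phi(e)-\Phi(e-z)\ge\tfrac18r^Tz+\nu^2t\|e\|_M^2\ge\tfrac18\|e\|_M^2.$$

For the last inequality, either $\nu^2t=1/8$, or the solve is exact and $r^Tz\ge\|e\|_M^2$ by (2.1). Since $\Phi$ is convex and $\Phi(e)\le(1+3\nu^2/\lambda_{\min})\|e\|_M^2$, the argument leading to (3.1) now yields the following.

**THEOREM 3** *With this stopping rule, the skew-symmetric Chebyshev and Richardson methods satisfy, for every $\sigma$ and $\mu$,*

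$$\Phi(e_k)\le\left(1-\frac{\underline\omega}{8+24\nu^2/\lambda_{\min}}\right)^{k/2}\Phi(e_0).\qquad\square$$

The bound does not involve $\lambda_{\max}$. Suppose, for instance, that $M$ discretizes a diffusion operator and $N$ a first-order convection term, with $\|Nx\|\le\nu\|x\|_M$ and $\lambda_{\min}$ bounded below uniformly in the mesh. With unpreconditioned inner CG, the outer rate is then independent of the mesh, even when the exact iteration diverges. The theorem bounds the number of outer steps only.

## 7. CONCLUSIONS

For the symmetric/skew-symmetric splitting, an inner CG solve with relative energy error at least $\sigma/\sqrt{1+\sigma^2}$ always gives a correction that reduces the Euclidean error of the outer system. An exact solve need not do so, and neither need an equally inaccurate Galerkin solve. The Chebyshev and Richardson methods inherit this property through their convex weights. This provides a mechanism for the effect reported by Golub and Overton, and for its dependence on the inner method.

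With unrestricted inner step counts, the threshold is exact under (4.1), and hence for all $\sigma$ and $\mu$ for which the exact method fails to converge. We have not determined the best threshold when (4.1) fails, or when every inner iteration must stop at the first step satisfying (2.5) with a fixed $\delta$.

## REFERENCES

D. Chazan and W. Miranker (1969). Chaotic relaxation. *Linear Algebra Appl.* 2, 199–222.

M. Diab, A. Frommer and K. Kahl (2023). A flexible short recurrence Krylov subspace method for matrices arising in the time integration of port-Hamiltonian systems and ODEs/DAEs with a dissipative Hamiltonian. *BIT* 63, article 57.

A. Frommer and D. B. Szyld (1992). H-splittings and two-stage iterative methods. *Numer. Math.* 63, 345–356.

E. Giladi, G. H. Golub and J. B. Keller (1998). Inner and outer iterations for the Chebyshev algorithm. *SIAM J. Numer. Anal.* 35, 300–319.

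G. H. Golub and M. L. Overton (1988). The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.* 53, 571–593. Section and table numbers refer to Stanford Manuscript NA-87-01 (1987).

G. H. Golub and Q. Ye (1999). Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM J. Sci. Comput.* 21, 1305–1320.

S. Güttel and L. Nyman (2026). An Elman-type bound for flexible GMRES. arXiv:2612.06045.

P. R. Halmos (1950). Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 125–134.

M. Hanke (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems.* Longman, Harlow.

M. L. J. Hautus (1969). Controllability and observability conditions of linear autonomous systems. *Indag. Math.* 31, 443–448.

M. R. Hestenes and E. Stiefel (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 409–436.

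A. J. Higgins, L. O. Reed and D. B. Szyld (2026). Near-optimal convergence of Widlund's method and numerical exploration of different implementations. arXiv:2611.23829.

L. Hucker, M. Reiß and T. Stark (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

P. J. Lanzkron, D. J. Rose and D. B. Szyld (1991). Convergence of nested classical iterative methods for linear systems. *Numer. Math.* 58, 685–702.

A. S. Nemirovskii (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* 26(2), 7–16.

N. K. Nichols (1973). On the convergence of two-stage iterative processes for solving linear equations. *SIAM J. Numer. Anal.* 10, 460–469.

Y. Notay (2000). Flexible conjugate gradients. *SIAM J. Sci. Comput.* 22, 1444–1460.

T. Steihaug (1983). The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.* 20, 626–637.
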